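# A Short Proof of Frequentist Uncertainty Bounds for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees based on Gaussian Process Regression require an error bound that holds for a fixed target function, at all inputs and all sample sizes, even when the inputs are chosen adaptively. The main theorem of Fiedler, Scherer, and Trimpe (2021) is such a bound. However, its usual proofs combine a multivariate or infinite-dimensional Gaussian mixture with operator calculations in feature space. We give a one-page proof that needs neither. A single Gram–Schmidt orthogonalization and Bessel's inequality reduce the claim to an estimate for a sum of scalars. This estimate follows from Ville's inequality and the convolution formula for univariate normal densities. The proof covers the theorem in full generality and yields the slightly smaller constant of Flynn and Reeb (2025).

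## 1 Introduction

Gaussian Process Regression (GPR) returns a posterior mean together with a posterior standard deviation. In learning-based control and bandit optimization, one needs to know by what factor the standard deviation must be inflated so that the resulting tube around the mean contains an unknown deterministic function. Fiedler, Scherer, and Trimpe (2021, Theorem 1) give a factor that can be computed from the data. It applies to any kernel on any set, to adaptively chosen inputs, and to conditionally subgaussian noise.

Although this statement involves only kernel matrices, its proof rests on a self-normalized concentration inequality for Hilbert space valued martingales and on identities for operators in feature space. Later work has simplified or replaced parts of this argument, cf. Section 2.3. These proofs still integrate over a multivariate Gaussian and then convert the resulting quadratic constraint into a pointwise bound.

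In this work, we orthogonalize the observations in the order of their arrival and treat the test input as one last observation without noise. The posterior variance, the log-determinant and the uniformity over inputs all come from this one step, and what remains is a one-dimensional calculation. The bound itself is known; our contribution is the proof. Its idea is explained in Section 3, and the complete argument is given in the supplementary material below.

## 2 Background

### 2.1 Gaussian Process Regression and Reproducing Kernel Hilbert Spaces

Let $D\neq\emptyset$ be a set and $k$ a positive definite kernel on $D$, where singular kernel matrices are allowed. Its Reproducing Kernel Hilbert Space (RKHS) is denoted by $(H_k,\|\cdot\|_k)$. We only use that $k(\cdot,x)\in H_k$ and $\langle h,k(\cdot,x)\rangle_k=h(x)$ for $h\in H_k$ and $x\in D$.

Given data $(x_i,y_i)_{i\le n}$, write $K_n=(k(x_i,x_j))_{i,j\le n}$, $\mathbf k_n(x)=(k(x_i,x))_{i\le n}$ and $\mathbf y_n=(y_i)_{i\le n}$. GPR with prior mean zero, covariance function $k$ and nominal noise variance $\lambda>0$ has posterior mean and variance

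$$
\begin{aligned}
\mu_n(x)&=\mathbf k_n(x)^\top(K_n+\lambda I_n)^{-1}\mathbf y_n,\\
\sigma_n^2(x)&=k(x,x)-\mathbf k_n(x)^\top(K_n+\lambda I_n)^{-1}\mathbf k_n(x).
\end{aligned}
\tag{1}
$$

We set $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

### 2.2 Subgaussian Noise and Frequentist Bounds

In the frequentist setting the target $f$ is fixed, and only the inputs and the noise are random. Let $(\mathcal F_n)_{n\ge0}$ be a filtration. The inputs are *predictable* if $x_n$ is $\mathcal F_{n-1}$-measurable. As usual, $k$ and $f$ are understood to be measurable, so that $f(x_i)$ and $k(x_i,x_j)$ are $\mathcal F_{n-1}$-measurable for $i,j\le n$.

The noise $\epsilon_n$ is *$R$-subgaussian conditioned on $\mathcal F_{n-1}$* if, for every $\theta\in\mathbb R$, almost surely

$$
\mathbb E\big[\exp(\theta\epsilon_n-\theta^2R^2/2)\mid\mathcal F_{n-1}\big]\le1. \tag{2}
$$

Then (2) also holds for every real $\mathcal F_{n-1}$-measurable $\theta$. This is immediate if $\theta$ takes finitely many values, and follows in general from the conditional Fatou lemma.

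Our only maximal inequality is that of Ville (1939). If $(M_n)_{n\ge0}$ is a nonnegative supermartingale with $M_0=1$ and $\delta\in(0,1)$, then

$$
\mathbb P[M_N<1/\delta\ \ \forall N]\ge1-\delta. \tag{3}
$$

Indeed, the first time $T$ with $M_T\ge1/\delta$ satisfies $\mathbb P[T\le N]/\delta\le\mathbb E[M_{\min(T,N)}]\le1$ for all $N$.

### 2.3 Related Work

Bounds of the form $|\mu_N(x)-f(x)|\le\beta_N\sigma_N(x)$ for adaptive inputs go back to Srinivas et al. (2010). The proof of Fiedler, Scherer, and Trimpe (2021) follows Chowdhury and Gopalan (2017). It splits the error into a bias term and a noise term, and bounds the noise term with their self-normalized inequality, which comes from a double Gaussian mixture. Earlier, Abbasi-Yadkori (2013) had extended the finite-dimensional inequality of Abbasi-Yadkori, Pál, and Szepesvári (2011) to separable Hilbert spaces using Gaussian measures. Whitehouse, Wu, and Ramdas (2023) simplified this extension by truncating to finitely many coordinates and passing to the limit.

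Two works are closest to ours. Flynn and Reeb (2025) avoid the split into bias and noise by mixing over $N$-dimensional Gaussian vectors of function values. The smaller constant in Theorem 1 below is a special case of their result. Kirschner et al. (2025) derive the corresponding confidence ellipsoid for linear regression from the ratio of prior and posterior densities, cf. also Neiswanger and Ramdas (2021). They show moreover that mixing over a prior is equivalent to mixing step by step over the posteriors. Our supermartingale is a scalar instance of this sequential mixing, an idea that goes back to Robbins (1970), and we do not claim it as new.

The geometric step has classical roots as well. Orthogonalizing observations is the innovations method (Kailath 1968), and absorbing the noise into an enlarged Hilbert space is a standard device (Kanagawa et al. 2018, Section 3.4). Inequality (5) below is a sequential form of the hypercircle inequality of Golomb and Weinberger (1959), which Lahr et al. (2025) develop for noise of bounded energy. The sequential and batch forms are linked by an identity of Zhdanov and Kalnishkan (2013). None of these results is assumed here. We are not aware of an earlier proof of the uncertainty bound in which Bessel's inequality for the innovations replaces the multivariate calculations.

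## 3 Frequentist Uncertainty Bounds from Bessel's Inequality

The following result contains Theorem 1 of Fiedler, Scherer, and Trimpe (2021), with the constant $\beta_N$ from the corrected arXiv version of that paper.

**Theorem 1.** *Let $k$ be a positive definite kernel on a nonempty set $D$, and let $f\in H_k$ satisfy $\|f\|_k\le B$. Suppose that $y_n=f(x_n)+\epsilon_n$ for $n\ge1$, where the inputs $x_n\in D$ are predictable and each $\epsilon_n$ is $\mathcal F_n$-measurable and $R$-subgaussian conditioned on $\mathcal F_{n-1}$, with $R\ge0$. For $\lambda>0$ and $\delta\in(0,1)$, put $\bar\lambda=\max\{1,\lambda\}$ and*

$$
\begin{aligned}
\ell_N&=\log\det(I_N+K_N/\lambda)-2\log\delta,\\
\beta_N&=B+\frac R{\sqrt\lambda}\sqrt{\log\det\big(\tfrac{\bar\lambda}{\lambda}K_N+\bar\lambda I_N\big)-2\log\delta}.
\end{aligned}
$$

*Then there is an event of probability at least $1-\delta$ on which, for all $N\in\mathbb N$ and all $x\in D$,*

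$$
|\mu_N(x)-f(x)|\le\sqrt{B^2+R^2\ell_N/\lambda}\;\sigma_N(x)\le\beta_N\sigma_N(x). \tag{4}
$$

*Proof.* (Idea) Consider the one-step prediction errors and their nominal variances,

$$
d_n=y_n-\mu_{n-1}(x_n),\qquad s_n=\lambda+\sigma_{n-1}^2(x_n).
$$

Combine the target and the noise into one vector $F$ of squared length $\|f\|_k^2+\sum_{n\le N}\epsilon_n^2/\lambda$. The numbers $d_1,\dots,d_N$ and $f(x)-\mu_N(x)$ are the inner products of $F$ with orthogonal vectors of squared lengths $s_1,\dots,s_N$ and $\sigma_N^2(x)$. Bessel's inequality therefore gives

$$
(f(x)-\mu_N(x))^2\le\big(\|f\|_k^2+Q_N\big)\sigma_N^2(x),
\qquad
Q_N=\sum_{n=1}^N\Big(\frac{\epsilon_n^2}\lambda-\frac{d_n^2}{s_n}\Big).
\tag{5}
$$

The scalar $Q_N$ does not depend on $x$. Up to scaling, its summands are the exponents in ratios of univariate normal densities. The product of these ratios is a supermartingale, and (3) gives $Q_N\le R^2\ell_N/\lambda$. The supplementary material contains the complete proof. ∎

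### 3.1 Comparison with Earlier Proofs

**Ingredients.** Each proof has a probabilistic part and a part that produces the pointwise bound.

| Proof | Probabilistic part | Pointwise part |
|---|---|---|
| Chowdhury and Gopalan; Fiedler et al. | Double Gaussian mixture | Bias–noise split and operator identities |
| Abbasi-Yadkori | Gaussian measure on a Hilbert space | Bias–noise split and operator identities |
| Whitehouse et al. | Multivariate mixture, truncation and a limit | Bias–noise split and operator identities |
| Flynn and Reeb | Consistent family of mixtures and an $N$-dimensional Gaussian integral | Quadratic optimization over $H_k$ and a cancellation identity |
| This work | Convolution of two univariate normal densities | Gram–Schmidt and Bessel's inequality |

The calculation of Kirschner et al. (2025) is also short, but it uses Lebesgue densities on a finite-dimensional parameter space. To obtain Theorem 1 from it, one must still pass to infinite dimension and translate the ellipsoid and its determinant into kernel quantities. Our argument starts directly from (1). It uses no operator on $H_k$ and no Woodbury, push-through or Sylvester identity.

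**Assumptions.** Each application of Bessel's inequality involves at most $N+1$ vectors and a fixed realization of the data. Hence we need neither separability of $H_k$, nor boundedness or continuity of $k$, nor invertibility of $K_N$. The event in Theorem 1 is defined by a sequence of real random variables, so it is measurable even if $D$ is uncountable.

**Nominal Noise Variance.** The original proof rescales the kernel when $\lambda<1$, which is the reason for $\bar\lambda$. Here all $\lambda>0$ are treated alike, and $\bar\lambda$ enters only when the first bound in (4) is weakened to the second.

## 4 Example

The constant kernel shows that (5) can be an equality. Let $k\equiv1$, $\lambda=R=1$, $f=0$ and $B=0$, and write $S_N=\epsilon_1+\dots+\epsilon_N$. Then

$$
\mu_N=\frac{S_N}{N+1},\qquad \sigma_N^2=\frac1{N+1},\qquad \det(I_N+K_N)=N+1.
$$

Since $H_k$ is one-dimensional, the $N+1$ orthogonal vectors in the proof form a basis of $H_k\oplus\mathbb R^N$. Thus (5) holds with equality, and $Q_N=S_N^2/(N+1)$. Theorem 1 becomes

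$$
\mathbb P\Big[|S_N|\le\sqrt{(N+1)\big(\log(N+1)-2\log\delta\big)}\ \ \forall N\Big]\ge1-\delta,
$$

which is the normal mixture boundary of Robbins (1970).

## 5 Conclusion

We proved the uncertainty bound of Fiedler, Scherer, and Trimpe (2021) from Bessel's and Ville's inequalities. The first holds for every realization of the data and gives uniformity in the input. The second is applied to a product of scalar density ratios and gives uniformity in the sample size. No concentration result for vector-valued martingales is required.

## Supplementary Material

### A Proof of Theorem 1

Recall that

$$
d_n=y_n-\mu_{n-1}(x_n),\qquad s_n=\lambda+\sigma_{n-1}^2(x_n),\qquad Q_N=\sum_{n=1}^N\Big(\frac{\epsilon_n^2}\lambda-\frac{d_n^2}{s_n}\Big).
$$

**Step 1: Bessel's inequality.** Fix $N$ and a realization of the data. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. In the Hilbert space $H_k\oplus\mathbb R^N$, define

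$$
\phi(x)=(k(\cdot,x),0),\qquad v_n=\phi(x_n)+(0,\sqrt\lambda\,e_n),\qquad F=\big(f,(\epsilon_1,\dots,\epsilon_N)/\sqrt\lambda\big).
$$

The Gram matrix of $v_1,\dots,v_n$ is $K_n+\lambda I_n$, and

$$
\langle v_i,\phi(x)\rangle=k(x_i,x),\qquad\langle F,v_i\rangle=y_i,\qquad\langle F,\phi(x)\rangle=f(x).
$$

For $0\le n\le N$, let $r_n(x)$ be the component of $\phi(x)$ orthogonal to $v_1,\dots,v_n$. By the normal equations, $r_n(x)=\phi(x)-\sum_{i\le n}a_iv_i$ with $a=(K_n+\lambda I_n)^{-1}\mathbf k_n(x)$. Comparing with (1), we get

$$
\|r_n(x)\|^2=\langle r_n(x),\phi(x)\rangle=\sigma_n^2(x),\qquad\langle F,r_n(x)\rangle=f(x)-\mu_n(x). \tag{6}
$$

The vector $(0,e_n)$ is orthogonal to $v_1,\dots,v_{n-1}$ and to $\phi(x_n)$. Hence Gram–Schmidt, without normalization, turns $v_1,\dots,v_N$ into the vectors $u_n=r_{n-1}(x_n)+(0,\sqrt\lambda\,e_n)$, and (6) gives

$$
\|u_n\|^2=s_n,\qquad\langle F,u_n\rangle=d_n.
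$$

Gram–Schmidt is a unit triangular change of basis and so preserves the Gram determinant:

$$
\det(K_N+\lambda I_N)=s_1\cdots s_N. \tag{7}
$$

For every $x\in D$, the vectors $u_1,\dots,u_N,r_N(x)$ are pairwise orthogonal. If $\sigma_N(x)>0$, Bessel's inequality reads

$$
\sum_{n=1}^N\frac{d_n^2}{s_n}+\frac{(f(x)-\mu_N(x))^2}{\sigma_N^2(x)}\le\|F\|^2=\|f\|_k^2+\sum_{n=1}^N\frac{\epsilon_n^2}\lambda,
$$

which is (5). If $\sigma_N(x)=0$, then both sides of (5) vanish by (6).

**Step 2: Ville's inequality.** We show that, with probability at least $1-\delta$,

$$
Q_N\le R^2\ell_N/\lambda\quad\text{for all }N. \tag{8}
$$

If $R=0$, then (2) gives $\mathbb E[\cosh\epsilon_n]\le1$. So almost surely all $\epsilon_n$ vanish, and $Q_N\le0$ for all $N$.

Now let $R>0$ and $c=R^2/\lambda$. Write $p_v$ for the density of $\mathcal N(0,v)$ on $\mathbb R$, and define the $\mathcal F_n$-measurable ratio

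$$
L_n=\frac{p_{cs_n}(d_n)}{p_{R^2}(\epsilon_n)}=\sqrt{\frac\lambda{s_n}}\exp\Big(\frac1{2c}\Big(\frac{\epsilon_n^2}\lambda-\frac{d_n^2}{s_n}\Big)\Big).
$$

For $z\in\mathbb R$, put $t_n(z)=\mu_{n-1}(x_n)-f(x_n)+\sqrt c\,\sigma_{n-1}(x_n)z$. This variable is $\mathcal F_{n-1}$-measurable, and

$$
\epsilon_n-t_n(z)=d_n-\sqrt c\,\sigma_{n-1}(x_n)z,\qquad cs_n=R^2+c\,\sigma_{n-1}^2(x_n).
$$

Since a sum of independent normal variables is normal and the variances add,

$$
L_n=\int_{\mathbb R}\frac{p_{R^2}(\epsilon_n-t_n(z))}{p_{R^2}(\epsilon_n)}\,p_1(z)\,dz
=\int_{\mathbb R}\exp\Big(\frac{t_n(z)\epsilon_n}{R^2}-\frac{t_n(z)^2}{2R^2}\Big)p_1(z)\,dz.
$$

Tonelli's theorem and (2) with $\theta=t_n(z)/R^2$ give $\mathbb E[L_n\mid\mathcal F_{n-1}]\le1$. Thus $M_N=L_1\cdots L_N$ is a nonnegative supermartingale with $M_0=1$. By (7),

$$
M_N=\det(I_N+K_N/\lambda)^{-1/2}\exp\big(Q_N/(2c)\big).
$$

Applying (3) and taking logarithms proves (8).

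Inserting (8) and $\|f\|_k\le B$ into (5) gives the first inequality in (4), for all $N$ and $x$ simultaneously. The second follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$ for $a,b\ge0$, together with

$$
\det\big(\tfrac{\bar\lambda}\lambda K_N+\bar\lambda I_N\big)=\bar\lambda^N\det(I_N+K_N/\lambda)\ge\det(I_N+K_N/\lambda)\ge1. \qquad\blacksquare
$$
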